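# A Short Proof of the Generalization Bound for Minimum-Volume Boolean Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boolean rules offer a readable description of the population covered by an observational study. Oberst et al. (2020) bound the loss in coverage and regularized volume incurred when such a rule is learned from samples. Most of their proof is spent counting candidate rules. We replace this count with one observation: once a rule in disjunctive normal form is suitably sorted, its connectives can be recovered from the order of its literals. Together with Hoeffding's inequality, this proves the theorem in a few lines. The resulting bound has one term fewer than the original, needs no optimality restriction on the class of rules, and extends to any fixed finite set of literals.

## 1 INTRODUCTION

The conclusions of an observational study apply only to the kinds of subjects who are represented in it. The OverRule method of Oberst et al. (2020) describes these subjects by a short Boolean rule that covers most of the data while occupying little volume. Coverage and volume are both estimated from samples, which leaves a user with two questions.

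*Question 1: Coverage.* If the rule covers a fraction $\alpha$ of the study, how much of the population does it cover?

*Question 2: Regret.* How far is its regularized volume from that of the best rule chosen with knowledge of the population?

Theorem 1 of Oberst et al. (2020) answers both. This note makes three contributions: (i) We prove that theorem using one elementary counting lemma and Hoeffding's inequality. (ii) We remove a term from its error bound, along with the assumption that candidate rules satisfy necessary conditions of optimality. (iii) We observe that the same proof covers non-binary covariates and rules in conjunctive normal form.

## 2 RELATED WORK

To our knowledge, the only previous proof is the original one. It bounds the volume of an optimal clause from below, deduces a bound on clause degree, and groups rules by their number of clauses of each degree. The groups are counted using an estimate for lattice points in a simplex (Yau and Zhang, 2006) and a numerical maximization. The size of each group is bounded by a further optimization over a simplex. Hoeffding's inequality and two results of Scott and Nowak (2006) then complete the argument. We need no degree bound, grouping or lattice-point estimate to control the sampling error.

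The statistical part of our proof is standard. A union bound over short descriptions is Occam's razor (Blumer et al., 1987), and the comparison with an optimum at a stricter coverage level follows Scott and Nowak (2006). Bounding the size of a penalized optimum by comparing it with a trivial model is a step we keep from Oberst et al. (2020); related arguments appear in Ustun and Rudin (2014) and Wang et al. (2015). For rule lists, Pellegrina and Vandin (2024) give complexity bounds in terms of the number of rules and their maximum width, whereas the penalty here controls total length.

Sorting blocks so that their separators can be erased is a classical device. It underlies Foata's fundamental transformation of permutations and the unique factorization of a word into nonincreasing Lyndon words (Chen et al., 1958; Lothaire, 1983, Chapters 5 and 10). Our counting lemma is an easy instance, which we prove directly. We claim only its application to this theorem.

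## 3 DEFINING MINIMUM-VOLUME RULES

Let $\mathcal X=\{0,1\}^d$. A *literal* is one of the $2d$ conditions $X_j=0$ or $X_j=1$. A *clause* is a conjunction of one or more literals on distinct variables, and its *degree* is the number of these literals. A *nontrivial rule* $\mathcal C$ in disjunctive normal form (DNF) is a disjunction of $K\ge1$ distinct clauses. The order of clauses, and of literals within a clause, is immaterial. The *length* $\ell(\mathcal C)$ is the sum of the degrees, and the penalty is

$$
R(\mathcal C)=\lambda_0K+\lambda_1\ell(\mathcal C),\qquad \lambda_0\ge0,\quad\lambda_1>0 .
$$

There are also two *trivial* rules, all-true and all-false, both with $R=0$.

Write $P(\mathcal C)$ for the probability that a subject satisfies $\mathcal C$, and $\bar V(\mathcal C)$ for the fraction of $\mathcal X$ that satisfies it. Given a fixed class $\mathscr C$ of rules, the regularized volume and its optimum at coverage $\beta$ are

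$$
Q(\mathcal C)=\bar V(\mathcal C)+R(\mathcal C),\qquad
q^*(\beta)=\min\{Q(\mathcal C):\mathcal C\in\mathscr C,\ P(\mathcal C)\ge\beta\}. \tag{1}
$$

As usual, $q^*(\beta)=+\infty$ if no rule is feasible.

Let $\hat P(\mathcal C)$ be the fraction of $m$ i.i.d. samples from $P$ that satisfy $\mathcal C$. Let $\hat V(\mathcal C)$ be the corresponding fraction of $n$ i.i.d. uniform samples from $\mathcal X$, and put $\hat Q=\hat V+R$. For $\alpha\in(0,1]$, the estimator is

$$
\hat{\mathcal S}\in\arg\min\{\hat Q(\mathcal C):\mathcal C\in\mathscr C,\ \hat P(\mathcal C)\ge\alpha\}. \tag{2}
$$

There are finitely many rules, so these minima are attained whenever they are feasible. Logarithms are natural unless a base is shown.

## 4 SORTED RULES: GENERALIZATION BY COUNTING WORDS

### 4.1 Bounding Regret and Coverage

Our result is as follows. All proofs are in the supplement below.

**Theorem 1.** *Let $\mathscr C$ be any class of DNF rules that contains the all-true rule, and let $\delta\in(0,1)$. For $k\in\{m,n\}$, put*

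$$
\epsilon_k=\sqrt{\frac{\lambda_1^{-1}\log(2d)+\log(4/\delta)}{2k}} .
$$

*With probability greater than $1-2\delta$, every solution $\hat{\mathcal S}$ of (2) satisfies*

$$
Q(\hat{\mathcal S})\le q^*(\alpha+\epsilon_m)+2\epsilon_n
\qquad\text{and}\qquad
P(\hat{\mathcal S})\ge\alpha-\epsilon_m . \tag{3}
$$

The original statement is a consequence.

**Corollary 1** (Oberst et al., 2020, Theorem 1). *Let $p_{\max}=\lfloor1+\log_2\lambda_1^{-1}\rfloor$, and let $\mathscr C$ consist of the rules with $R<1$ whose clauses all have degree at most $p_{\max}$. With probability greater than $1-2\delta$, (3) holds with $\epsilon_k$ replaced by*

$$
\epsilon_k'=\sqrt{\frac{\lambda_1^{-1}\log(2d)+p_{\max}\log\lambda_1^{-1}+\log(4/\delta)}{2k}} .
$$

*This is so whether $q^*$ is the minimum over $\mathscr C$ or over all DNF rules.*

**Remark.** The proof of Theorem 1 uses binary variables only to know that there are $2d$ literals. It holds word for word on any measurable space, with any reference probability measure $\bar V$, if clauses are nonempty subsets of a fixed list of $M\ge2$ measurable conditions and $2d$ is replaced by $M$. This gives the extension to categorical and discretized continuous covariates that Oberst et al. anticipate, provided the list is chosen before sampling. Exchanging $\wedge$ and $\vee$ in the encoding gives the same result for conjunctive normal form.

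### 4.2 Illustrative Example: Erasing the Connectives

Take literals $u_1<u_2<\dots<u_5$ and the rule $(u_4\wedge u_1)\vee u_3\vee(u_1\wedge u_5\wedge u_2)$. Sort each clause upward, sort the clauses downward by first literal, and erase the connectives:

$$
u_3\vee(u_1\wedge u_4)\vee(u_1\wedge u_2\wedge u_5)
\quad\longmapsto\quad
u_3\,u_1\,u_4\,u_1\,u_2\,u_5 .
$$

To recover the rule, insert $\wedge$ wherever the index rises and $\vee$ everywhere else.

This saving is what lets a direct count reach the stated constants. Recording each connective separately would add about $\lambda_1^{-1}\log2$ to the numerator of the bound. At $\lambda_1=10^{-3}$ this is about $693$, while the term $p_{\max}\log\lambda_1^{-1}$ in Corollary 1 is only about $69$.

## 5 CONCLUSION

The generalization bound for minimum-volume Boolean rules follows from two facts: an optimal rule has at most $1/\lambda_1$ literals, and rules of a given length are no more numerous than words of that length. Like the original theorem, our result concerns exact solutions of (2). It does not bound the optimization error of the column generation procedure used in practice.

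## Supplementary Material

## A Theoretical Results on Sorted Boolean Rules

The only external result we use is the inequality of Hoeffding (1963): if $\bar Z$ is the average of $k$ i.i.d. $\{0,1\}$-valued variables and $t>0$, then $\Pr(|\bar Z-\mathbb E\bar Z|>t)\le2e^{-2kt^2}$.

### A.1 Bound on the number of rules of a given length

**Lemma S1.** *There are at most $(2d)^\ell$ nontrivial rules of length $\ell$.*

*Proof.* Fix a total order on the $2d$ literals. Write each clause in increasing order, and concatenate the clauses in nonincreasing order of their first literals, breaking ties arbitrarily. This gives a word of $\ell$ literals. Within a clause, the word strictly increases. Between two clauses it does not, because the last literal of a clause is at least its first, which is at least the first literal of the next clause. The clauses are therefore the maximal strictly increasing runs of the word, so the word determines the rule. ∎

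### A.2 Proof of Theorem 1

Call a rule *short* if $R\le1$. A short nontrivial rule has length at most $1/\lambda_1$. By Lemma S1, the number of such rules is at most

$$
\sum_{1\le\ell\le1/\lambda_1}(2d)^\ell<2(2d)^{1/\lambda_1}.
$$

For a fixed rule $\mathcal C$, Hoeffding's inequality shows that each of

$$
|\hat P(\mathcal C)-P(\mathcal C)|\le\epsilon_m,
\qquad
|\hat Q(\mathcal C)-Q(\mathcal C)|=|\hat V(\mathcal C)-\bar V(\mathcal C)|\le\epsilon_n \tag{S1}
$$

fails with probability at most $\frac\delta2(2d)^{-1/\lambda_1}$. Neither can fail for a trivial rule. By the union bound, (S1) holds for all short rules with probability greater than $1-2\delta$. Assume that it does.

The all-true rule is feasible in (2) with objective $1$, so $R(\hat{\mathcal S})\le\hat Q(\hat{\mathcal S})\le1$. Thus $\hat{\mathcal S}$ is short, and

$$
P(\hat{\mathcal S})\ge\hat P(\hat{\mathcal S})-\epsilon_m\ge\alpha-\epsilon_m .
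$$

If $\alpha+\epsilon_m>1$, then $q^*(\alpha+\epsilon_m)=+\infty$ and we are done. Otherwise, let $\mathcal C^*$ attain $q^*(\alpha+\epsilon_m)$. It too is short, by comparison with the all-true rule. Hence $\hat P(\mathcal C^*)\ge P(\mathcal C^*)-\epsilon_m\ge\alpha$, so $\mathcal C^*$ is feasible in (2), and

$$
Q(\hat{\mathcal S})\le\hat Q(\hat{\mathcal S})+\epsilon_n\le\hat Q(\mathcal C^*)+\epsilon_n\le Q(\mathcal C^*)+2\epsilon_n=q^*(\alpha+\epsilon_m)+2\epsilon_n .\qquad∎
$$

### A.3 Proof of Corollary 1

The class $\mathscr C$ contains the all-true rule, so Theorem 1 applies. The factors $p_{\max}$ and $\log\lambda_1^{-1}$ are both nonnegative if $\lambda_1\le1$ and both nonpositive otherwise, so $\epsilon_k\le\epsilon'_k$. Since $q^*$ is nondecreasing, the claim follows for the minimum over $\mathscr C$.

For the last assertion, we check that restricting to $\mathscr C$ does not change $q^*$. This is the literal-deletion argument of Oberst et al., specialized to binary variables. Let $\mathcal C$ be optimal among all rules at a coverage $\beta\in(0,1]$. If it is trivial, it is the all-true rule and lies in $\mathscr C$. Otherwise, $\bar V(\mathcal C)>0$ and $Q(\mathcal C)\le1$ give $R(\mathcal C)<1$. Delete a literal from any clause, of degree $p$ say, passing to the all-true rule if $p=1$. Coverage does not fall, volume rises by at most $2^{-p}$, and the penalty falls by at least $\lambda_1$. Optimality forces $\lambda_1\le2^{-p}$, so $p\le p_{\max}$ and $\mathcal C\in\mathscr C$. ∎
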